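# Hierarchical voting pursuit for compressively sampled signals with nested structure: recovery from approximate support selection alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the convergence theorem of the Hierarchical CoSaMP by means of a new procedure, named Hierarchical Voting Pursuit (HVP). The signal supports may belong to arbitrary nested families of index sets. HVP accesses a family only through a selector, which returns an admissible support capturing a fraction $\gamma$ of the largest attainable energy. No projection onto the model and no tail approximation is required. We prove geometric convergence and robustness to noise under a restricted isometry condition on unions of $O(1/\gamma)$ admissible supports, for any fixed isometry constant below one. This order does not depend on the dimension or on the target accuracy, and its dependence on $\gamma$ is optimal for decoders that see the family only through the selector. As a consequence, signals supported on arbitrarily overlapping groups are recovered uniformly, in polynomial time, from a number of Gaussian measurements of optimal order for stable recovery.

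## 1 Introduction

Compressive sampling (CS) deals with the reconstruction of sparse signals from few linear measurements. The Compressive Sampling Matching Pursuit (CoSaMP) [1] alternates two operations: it *selects* indices that carry much of the energy of a signal proxy, and it *prunes* the resulting estimate. Pruning keeps the iterates on supports where the sensing matrix satisfies the restricted isometry property (RIP). If the support is structured, both operations can be replaced by projections onto the signal model, and fewer measurements suffice [2].

Colonnese et al. [3] introduced the Hierarchical CoSaMP (HCoSaMP), which dispenses with such model-specific projections and works on nested index sets $\mathbb L_0\subset\dots\subset\mathbb L_L$. Their Theorem 4.1 states that the error on layer $l$ after $j$ iterations obeys

$$\|\alpha_l-\alpha_l^{(j)}\|_2\le 4^{-j}\|\alpha_l\|_2+15\|\mathbf e_l\|_2\qquad\text{if }\ \delta_{|\mathbb L_l|}\le 0.1, \tag{1}$$

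where $\mathbf e_l$ collects noise and interference from other layers. The HCoSaMP never prunes inside a layer, and the RIP order in (1) is the size of the whole layer. On the outermost layer, this requires as many measurements as unknowns.

Several results reach an order proportional to the sparsity, provided that pruning is available. This is so for ordinary sparsity [1,4] and for sparsity in levels [5]. For general models, Hegde, Indyk and Schmidt [6] showed that two approximate routines suffice: a *head* approximation for selection and a *tail* approximation for pruning. The second routine can be much harder than the first. For overlapping groups, greedy selection has a constant ratio, whereas tail approximation with a constant enlargement of the model is NP-hard (Section 5.2). The general guarantees known to us that use selection alone either leave an error that does not vanish with the noise [7], or enlarge the RIP order by a logarithmic factor [8,9].

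Here we show that selection alone suffices, with neither loss. We allow arbitrary nested families of supports, each with a selector of ratio $\gamma$, and prove the following.

- If the RIP constant on unions of $24\lceil 8/\gamma\rceil+1$ admissible supports is at most $0.1$, HVP converges at rate $4^{-j}$ with noise constant $3$. In the setting of [3], this hypothesis follows from the one in (1).
- Any RIP constant $\delta_*<1$ suffices, on unions of $C(\delta_*)/\gamma$ supports. An order proportional to $1/\gamma$ is necessary when the family is accessed only through its selector.
- For every family, the number of Gaussian measurements is within a factor $O(1/\gamma)$ of the least number that allows uniformly stable recovery with a normalized matrix.

These statements concern HVP, which keeps the layered organization of the HCoSaMP but changes its iteration. For models with an efficient exact projection, the results in [1,2,4,5] have smaller numerical orders. The advance over them and over [6] is that no pruning routine is assumed.

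Section 2 fixes the notation, and Section 3 describes the signal model. Section 4 presents HVP, proves its convergence and discusses related works. Section 5 derives the measurement bounds, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Compressive sampling basics

Let $\alpha\in\mathbb R^N$ collect the transform coefficients of a signal, indexed by $\mathbb L=\{1,\dots,N\}$. The measurements are

$$\mathbf y=\Phi\alpha+\mathbf n, \tag{2}$$

where $\Phi$ is a real $M\times N$ matrix with transpose $\Phi^*$, and $\mathbf n$ is arbitrary noise.

We write $\|\cdot\|$ for the Euclidean or spectral norm. For $T\subseteq\mathbb L$, the vector $\mathbf v_T$ agrees with $\mathbf v$ on $T$ and vanishes elsewhere, $\mathbf 1_T$ is the indicator of $T$, and $\Phi_T$ is the corresponding column submatrix. The ordinary RIP constant is

$$\delta_K=\max_{|T|\le K}\|\Phi_T^*\Phi_T-I\|.$$

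For nonnegative weights $\mathbf w$, we put $w(T)=\sum_{i\in T}w_i$.

## 3 CS of a signal with nested families of supports

Let $\mathcal M_0,\dots,\mathcal M_L$ be nonempty families of subsets of $\mathbb L$. We assume that they are *nested*: every member of $\mathcal M_{l-1}$ is contained in a member of $\mathcal M_l$. A vector is *admissible for layer $l$* if it is supported in a member of $\mathcal M_l$. For any such vector $\alpha_l$, equation (2) reads

$$\mathbf y=\Phi\alpha_l+\mathbf e_l,\qquad \mathbf e_l=\Phi(\alpha-\alpha_l)+\mathbf n. \tag{3}$$

Let $\mathcal M_l^{[s]}$ consist of the sets contained in a union of at most $s$ members of $\mathcal M_l$. The structured RIP constant of order $s$ is

$$\delta_l^{[s]}=\max_{R\in\mathcal M_l^{[s]}}\|\Phi_R^*\Phi_R-I\|.$$

A *selector of ratio* $\gamma\in(0,1]$ is a map $\mathcal H_l$ from nonnegative weights to members of $\mathcal M_l$ such that

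$$w(\mathcal H_l(\mathbf w))\ge\gamma\,w(S)\qquad\text{for all }\mathbf w\text{ and all }S\in\mathcal M_l. \tag{4}$$

This is a head approximation in the sense of [6]. We assume one selector of ratio $\gamma$ for each layer, and no other access to the families.

The setting of [3] is obtained by taking $\mathcal M_l=\{\mathbb L_l\}$, or all subsets of $\mathbb L_l$ with at most $K$ elements. In both cases one can take $\gamma=1$, and

$$\delta_l^{[s]}\le\delta_{|\mathbb L_l|}\qquad\text{for every }s. \tag{5}$$

The supports of our iterates need not be unions of a bounded number of admissible sets. They have the following weaker property.

**Definition 3.1.** A vector $\mathbf q\in[0,1]^N$ is *$c$-covered* by $\mathcal M_l$ if there is a random member $S$ of $\mathcal M_l$ with $\Pr(i\in S)\ge q_i/c$ for every $i$. A set is $c$-covered if its indicator is.

For a set, this means that its fractional covering number is at most $c$. The property passes to subsets and, by nestedness, from $\mathcal M_{l-1}$ to $\mathcal M_l$.

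## 4 Hierarchical Voting Pursuit

The procedure rests on two observations. Firstly, the RIP extends from unions of a few admissible supports to covered sets, even when covering such a set in the ordinary sense takes many supports.

Secondly, a suitable covered set can be found by a vote. We call the selector repeatedly. An index loses weight whenever it is selected, and slowly regains weight otherwise, up to a cap. The indices selected often enough are retained. An index that is not retained must have been offered at full weight in at least half of the rounds, and this limits the signal energy that can be lost.

Algorithm 1 describes the vote. Algorithm 2 describes the recovery of one layer, and HVP runs it for $l=0,\dots,L$ with the same positive integer $p$.

---

**Algorithm 1** Support vote, $T=\mathrm{Vote}(\mathbf z,\mathcal H,p)$

*Initialization:*

1. If $\mathbf z=0$, return $T=\emptyset$. Otherwise let $z_{\min}$ be the least nonzero $|z_i|$.
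2. Let $b$ be the least positive integer with $2^{-b}\|\mathbf z\|^2\le z_{\min}^2$.
3. Set $m=4pb$, $\lambda=1+1/p$, and $a_{i,0}=pb$ for all $i$.

*Loop on* $\tau=0,\dots,m-1$:

1. Select $S_\tau=\mathcal H(\mathbf w)$, where $w_i=z_i^2\lambda^{-a_{i,\tau}}$.
2. Update the counters: $a_{i,\tau+1}=\max\{0,\ a_{i,\tau}-1+p\,\mathbf 1_{S_\tau}(i)\}$.

*Output:* the set $T$ of indices that belong to $S_\tau$ for at least $b$ values of $\tau$.

---

**Algorithm 2** HVP, recovery of the $l$-th layer

*Initialization:* $\alpha_0^{(0)}=0$, and $\alpha_l^{(0)}=\hat\alpha_{l-1}$ for $l\ge1$.

*Loop on* $j=1,\dots,J$:

1. Form the proxy $\mathbf u=\Phi^*(\mathbf y-\Phi\alpha_l^{(j-1)})$.
2. Merge it with the current estimate: $\mathbf z=\alpha_l^{(j-1)}+\mathbf u$.
3. Compute $T=\mathrm{Vote}(\mathbf z,\mathcal H_l,p)$.
4. Set $\alpha_l^{(j)}=\mathbf z_T$.

*Output:* $\hat\alpha_l=\alpha_l^{(J)}$.

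---

### 4.1 HVP convergence on a signal with nested structure

Fix $0<\varepsilon\le1$, an integer $p\ge 8/(\gamma\varepsilon^2)$ and an integer $t\ge1$. Of these, only $p$ is used by the algorithm. Define

$$\beta=1-e^{-t/(4p)},\qquad \rho_l=\frac{(1+\varepsilon)\,\delta_l^{[2t+1]}}{\beta},\qquad C_l=\frac{1+\varepsilon}{1-\rho_l}\sqrt{\frac{1+\delta_l^{[2t+1]}}{\beta}}. \tag{6}$$

We treat the first layer in Part I and the remaining layers in Part II.

**Theorem 4.1 (Part I: Convergence on the first layer).** *Suppose that $\mathcal H_0$ has ratio $\gamma$ and that $\rho_0<1$. For every $\mathbf y$, every $\alpha_0$ admissible for layer $0$, and every $j\ge0$,*

$$\|\alpha_0-\alpha_0^{(j)}\|\le\rho_0^{\,j}\|\alpha_0\|+C_0\|\mathbf e_0\|,\qquad \mathbf e_0=\mathbf y-\Phi\alpha_0. \tag{7}$$

*Proof.* We analyse one iteration on a generic layer $l$, so that the computation also serves Part II. Write $\delta=\delta_l^{[2t+1]}$. Let $\Omega\in\mathcal M_l$ contain the support of $\alpha_l$, and put $\mathbf h=\alpha_l^{(j-1)}-\alpha_l$. By (3),

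$$\mathbf z=\alpha_l+\mathbf f,\qquad \mathbf f=(I-\Phi^*\Phi)\mathbf h+\Phi^*\mathbf e_l.$$

Since $\alpha_l$ vanishes outside $\Omega$,

$$\alpha_l^{(j)}-\alpha_l=\mathbf f_{\Omega\cup T}-\mathbf z_{\Omega\setminus T}. \tag{8}$$

The last term is the part of $\mathbf z$ on the true support that the vote discards. It is bounded by the following lemma, which involves no assumption on $\Phi$ and is proved in Appendix 1.

**Lemma 4.1.** *Let $\mathcal H_l$ have ratio $\gamma$, let $0<\varepsilon\le1$ and $p\ge8/(\gamma\varepsilon^2)$, and let $T=\mathrm{Vote}(\mathbf z,\mathcal H_l,p)$. There is a vector $\mathbf q$, $4p$-covered by $\mathcal M_l$ and equal to $1$ on $T$, such that*

$$\|\mathbf z_{\Omega\setminus T}\|^2\le\varepsilon^2\sum_{i\notin\Omega}q_iz_i^2\qquad\text{for every }\Omega\in\mathcal M_l. \tag{9}$$

*In particular, $T$ is $4p$-covered.*

Take this $\mathbf q$ and set

$$F=\Big(\|\mathbf f_\Omega\|^2+\sum_{i\notin\Omega}q_if_i^2\Big)^{1/2}. \tag{10}$$

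As $\mathbf q$ equals $1$ on $T$, we have $\|\mathbf f_{\Omega\cup T}\|\le F$. As $z_i=f_i$ outside $\Omega$, (9) gives $\|\mathbf z_{\Omega\setminus T}\|\le\varepsilon F$. Hence, by (8),

$$\|\alpha_l^{(j)}-\alpha_l\|\le(1+\varepsilon)F. \tag{11}$$

To bound $F$ we transfer the RIP to covered sets. The proof of the next lemma is in Appendix 2.

**Lemma 4.2.** *Let $\Omega\in\mathcal M_l$, and let the set $U$ and the vector $\mathbf q$ be $4p$-covered by $\mathcal M_l$. Let $\mathbf h$ be supported in $\Omega\cup U$, let $\mathbf e\in\mathbb R^M$, and put $\mathbf f=(I-\Phi^*\Phi)\mathbf h+\Phi^*\mathbf e$. With $\delta=\delta_l^{[2t+1]}$, the quantity (10) satisfies*

$$F\le\frac{\delta}{\beta}\|\mathbf h\|+\sqrt{\frac{1+\delta}{\beta}}\,\|\mathbf e\|. \tag{12}$$

Suppose that the support $U$ of $\alpha_l^{(j-1)}$ is $4p$-covered by $\mathcal M_l$. Then (11) and (12) give

$$\|\alpha_l^{(j)}-\alpha_l\|\le\rho_l\|\alpha_l^{(j-1)}-\alpha_l\|+(1-\rho_l)C_l\|\mathbf e_l\|. \tag{13}$$

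By Lemma 4.1, the support of $\alpha_l^{(j)}$ is again $4p$-covered. For $l=0$ the initial support is empty, so (13) holds at every iteration. Summing the geometric series proves (7). $\square$

**Theorem 4.1 (Part II: Convergence on the $l$-th layer).** *Let $l\ge1$. Suppose that the families are nested, that their selectors have ratio $\gamma$, and that $\rho_l<1$. For every $\mathbf y$, every $\alpha_l$ admissible for layer $l$, and every $j\ge0$,*

$$\|\alpha_l-\alpha_l^{(j)}\|\le\rho_l^{\,j}\|\alpha_l-\hat\alpha_{l-1}\|+C_l\|\mathbf e_l\|,\qquad\mathbf e_l=\mathbf y-\Phi\alpha_l. \tag{14}$$

*If the stage is started from zero instead, (14) holds with $\hat\alpha_{l-1}$ replaced by $0$.*

*Proof.* By Lemma 4.1, the support of $\hat\alpha_{l-1}$ is $4p$-covered by $\mathcal M_{l-1}$, whatever the accuracy of that estimate. By nestedness it is $4p$-covered by $\mathcal M_l$, and so is the empty set. Thus (13) holds at every iteration of stage $l$, and (14) follows. $\square$

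The error of the previous stage enters only the decaying term of (14), so errors do not accumulate across layers. Two choices of the parameters make the theorem explicit.

**Corollary 4.1.** *Let the families be nested and have selectors of ratio $\gamma$.*

*(a) Let $p=\lceil8/\gamma\rceil$. If $\delta_l^{[24p+1]}\le0.1$, then every $\alpha_l$ admissible for layer $l$ satisfies*

$$\|\alpha_l-\alpha_l^{(j)}\|\le4^{-j}\|\alpha_l-\alpha_l^{(0)}\|+3\|\mathbf e_l\|. \tag{15}$$

*(b) Given $0\le\delta_*<1$, let $\varepsilon=(1-\delta_*)/4$, $p=\lceil8/(\gamma\varepsilon^2)\rceil$ and $t=\lceil4p\ln(1/\varepsilon)\rceil$. If $\delta_l^{[2t+1]}\le\delta_*$, then Theorem 4.1 holds with $\rho_l\le(1+\delta_*)/2$ and $C_l\le5/(1-\delta_*)$.*

*Proof.* For (a), take $\varepsilon=1$ and $t=12p$. Then $\beta>0.95$, $\rho_l<0.211$ and $C_l<2.73$.

For (b), we have $\beta\ge1-\varepsilon$ and $\varepsilon\le1/4$. Hence

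$$\rho_l\le\frac{(1+\varepsilon)(1-4\varepsilon)}{1-\varepsilon}\le1-2\varepsilon,\qquad C_l\le\frac{(5/4)\sqrt{8/3}}{2\varepsilon}\le\frac5{4\varepsilon}.\qquad\square$$

By (5), the hypothesis of (1) implies that of part (a) in the setting of [3].

**Remark 4.1.** The least-squares step of the HCoSaMP may be retained. Let step 4 return a least-squares estimate on $T$, with error $\mathbf h'$. The normal equations give $\mathbf h'_T=((I-\Phi^*\Phi)\mathbf h'+\Phi^*\mathbf e_l)_T$, which Lemma 4.2 bounds with $U=T$ and $\mathbf q=\mathbf 1_T$. Moreover, $\|\mathbf h'_{T^c}\|\le\|\mathbf z_T-\alpha_l\|$. Adding the two bounds yields

$$(1-\delta/\beta)\|\mathbf h'\|\le\rho_l\|\mathbf h\|+(2+\varepsilon)\sqrt{(1+\delta)/\beta}\,\|\mathbf e_l\|.$$

Under the hypothesis of part (a), this gives $\|\mathbf h'\|\le0.24\|\mathbf h\|+3.7\|\mathbf e_l\|$. So (15) holds for this variant with $5$ in place of $3$.

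The order in Corollary 4.1 has the best possible dependence on $\gamma$.

**Proposition 4.1.** *Let $n=\lfloor1/\gamma\rfloor$, $0<\delta_*<1$ and $s\le\delta_*^2n$. No decoder that accesses the family only through a selector of ratio $\gamma$ can recover all admissible signals under the sole assumption $\delta^{[s]}\le\delta_*$, even without noise.*

*Proof.* Split $2n$ indices into two sets $S$ and $S'$ of size $n$. Let $\mathcal M$ consist of all singletons and $S$, and let $\mathcal M'$ consist of all singletons and $S'$. Choosing a heaviest singleton is a selector of ratio $1/n\ge\gamma$ for both families.

Put $\mathbf v=\mathbf 1_S/\sqrt n$ and $\mathbf v'=\mathbf 1_{S'}/\sqrt n$. The matrix $I+\mathbf v\mathbf v'^*+\mathbf v'\mathbf v^*$ is positive semidefinite and annihilates $\mathbf v-\mathbf v'$. Let $\Phi$ be its square root. A set $R\in\mathcal M^{[s]}$ has at most $s$ elements in $S'$, so

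$$\|\Phi_R^*\Phi_R-I\|=\|\mathbf v_R\|\,\|\mathbf v'_R\|\le\sqrt{s/n}\le\delta_*.$$

The same holds for $\mathcal M'$ by symmetry. The instances $(\mathcal M,\mathbf v)$ and $(\mathcal M',\mathbf v')$ have the same matrix, measurements and selector, but different signals. $\square$

As for complexity, an iteration of Algorithm 2 takes one product with $\Phi$, one with $\Phi^*$, $4pb$ selector calls and $O(Npb)$ further arithmetic operations. If $\Phi$ and $\mathbf y$ are rational with common denominator $D$, the vector $\mathbf z$ at the $j$-th overall iteration has common denominator $D^{2j}$. Its bit length, and therefore $b$, is polynomial in $j$ and in the input length. For fixed $\gamma$ and $\varepsilon$, HVP thus runs in polynomial time whenever the selectors do.

One may also replace $z_{\min}$ in Algorithm 1 by a tolerance $\zeta>0$, so that $b=O(\log(2+\|\mathbf z\|/\zeta))$. As noted in Appendix 1, this adds at most $\zeta/(1-\rho_l)$ to the error bounds. The accuracy then affects the number of selector calls, but not the RIP order.

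### 4.2 Related works

The closest earlier result is that of [6], which assumes both a head and a tail approximation. Inequality (9) implies $\|\mathbf z_{T^c}\|^2\le(1+\varepsilon^2)\|\mathbf z_{\Omega^c}\|^2$ for all $\Omega\in\mathcal M_l$. Lemma 4.1 can therefore be read as building a tail approximation from a head approximation, with values in the larger class of covered sets. Lemma 4.2 shows that this enlargement costs only a constant factor in the RIP order.

Several ingredients are borrowed. The update in Algorithm 2 is that of iterative hard thresholding [10]. Keeping an oversized support in order to tolerate poor conditioning is known for ordinary sparsity [11,12]. The vote is a multiplicative weights scheme, related to reweighting methods for set cover [13] and to boosting with capped weights [14]. Carr and Vempala [15] showed that approximation algorithms yield fractional decompositions. The random restriction in Appendix 2 is in the spirit of Maurey's empirical method. To our knowledge, the localized bound (9) and its use with the RIP on covered sets to remove the pruning routine are new.

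Our proofs use the fact that the model is a union of coordinate subspaces. We make no claim for general unions of subspaces.

## 5 Measurement bounds

We now apply Corollary 4.1(a) to Gaussian matrices, first for arbitrary families and then for overlapping groups. The letter $C$ denotes absolute constants, which we have not optimized.

### 5.1 Signals with an arbitrary nested structure

For a standard Gaussian vector $\mathbf g\in\mathbb R^N$, define the width

$$W_l=\mathbb E\max_{S\in\mathcal M_l}\|\mathbf g_S\|.$$

**Corollary 5.1.** *(a) Let the families be nested and have selectors of ratio $\gamma$. Let $\Phi$ have independent $\mathcal N(0,1/M)$ entries, let $0<\xi<1$, and suppose that*

$$M\ge C\big(W_l^2/\gamma+\ln(2/\xi)\big).$$

*With probability at least $1-\xi$, HVP with $p=\lceil8/\gamma\rceil$ satisfies (15) on layers $0,\dots,l$, simultaneously for all admissible signals and all noise vectors.*

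*(b) Let $\Phi$ be any $M\times N$ matrix with $\|\Phi\mathbf v\|\le2\|\mathbf v\|$ for all $\mathbf v$ admissible for layer $l$. Suppose that some decoder $\Delta$ satisfies $\|\Delta(\Phi\mathbf v+\mathbf e)-\mathbf v\|\le A\|\mathbf e\|$ for all such $\mathbf v$ and all $\mathbf e$. Then $M\ge W_l^2/(4A^2)$.*

*Proof.* (a) We use the matrix deviation inequality [16]: for a set $V$ of unit vectors and $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sup_{\mathbf v\in V}\big|\,\|\Phi\mathbf v\|-1\big|\le\frac{C}{\sqrt M}\Big(\mathbb E\sup_{\mathbf v\in V}\langle\mathbf g,\mathbf v\rangle+u\Big).$$

Let $s=24p+1\le217/\gamma$, and let $V$ consist of the unit vectors with support in $\mathcal M_l^{[s]}$. For $R\in\mathcal M_l^{[s]}$ we have $\|\mathbf g_R\|^2\le s\max_{S\in\mathcal M_l}\|\mathbf g_S\|^2$, so the expectation is at most $\sqrt s\,W_l$. With $u^2=\ln(2/\xi)$, the assumption on $M$ makes the deviation at most $0.04$. Hence $\delta_l^{[s]}\le0.1$. By nestedness the same holds on earlier layers, and Corollary 4.1(a) applies.

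(b) Let $\mathbf v$ and $\mathbf v'$ be admissible. Since $\Delta(\Phi\mathbf v')=\mathbf v'$, the choice $\mathbf e=\Phi(\mathbf v'-\mathbf v)$ gives $\|\mathbf v-\mathbf v'\|\le A\|\Phi(\mathbf v-\mathbf v')\|$.

The Sudakov–Fernique inequality [17] states that, of two centered Gaussian processes, the one with larger mean square increments has the larger expected supremum. Apply it to $\langle\mathbf g,\mathbf v\rangle$ and $A\langle\mathbf g',\Phi\mathbf v\rangle$, where $\mathbf g'\in\mathbb R^M$ is standard Gaussian and $\mathbf v$ ranges over admissible vectors of norm at most one. We obtain $W_l\le2A\,\mathbb E\|\mathbf g'\|\le2A\sqrt M$. $\square$

Thus every family with a polynomial-time selector of constant ratio admits polynomial-time recovery with the optimal order of measurements, for a fixed noise amplification $A$.

### 5.2 Signals with overlapping groups

Let $\mathcal G_0,\dots,\mathcal G_L$ be explicitly listed collections of groups of indices, with $G_l=|\mathcal G_l|$ and integer budgets $1\le k_l\le G_l$. Groups may overlap arbitrarily, within a collection and across collections. Let $\mathcal M_l$ consist of the unions formed by taking at most $k_i$ groups from $\mathcal G_i$ for each $i\le l$. Let $K_l$ be the largest size of such a union.

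**Corollary 5.2.** *These families have polynomial-time selectors of ratio $1/2$. If $\Phi$ has independent $\mathcal N(0,1/M)$ entries and*

$$M\ge C\Big(K_l+\sum_{i=0}^{l}k_i\ln\frac{eG_i}{k_i}+\ln\frac2\xi\Big), \tag{16}$$

*then the conclusion of Corollary 5.1(a) holds with $p=16$. The constant does not depend on the overlaps, on the number of layers or on the accuracy.*

*Proof.* We use the locally greedy rule of [18]. Create $k_i$ slots for each collection $\mathcal G_i$, $i\le l$. Fill the slots in turn, each with a group of its collection having the largest weight not yet covered. Let $T$ be the resulting union.

Take any $S\in\mathcal M_l$ and assign its groups to the slots. The gain of the greedy rule in a slot is at least the weight outside $T$ of the group assigned to that slot. Summing over the slots gives $w(T)\ge w(S\setminus T)\ge w(S)-w(T)$, which is (4) with $\gamma=1/2$.

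Each $\|\mathbf g_S\|$ is a $1$-Lipschitz function of $\mathbf g$ with mean at most $\sqrt{K_l}$. Gaussian concentration therefore gives $W_l\le\sqrt{K_l}+\sqrt{2\ln|\mathcal M_l|}$. Since $|\mathcal M_l|\le\prod_{i\le l}(eG_i/k_i)^{k_i}$, Corollary 5.1(a) applies. $\square$

Already for a single collection with budget $k$, this improves the earlier guarantees. The number of groups in the RIP condition is larger than $k$ by a logarithm of the relative accuracy in [9]. In [19], it is larger by a factor that grows with the maximal number of groups sharing an index. The convex analysis in [20] concerns one fixed signal.

Moreover, (16) cannot be obtained from [6] with a tail approximation that enlarges the budget by a constant factor, unless $\mathrm P=\mathrm{NP}$. Such a routine would return $T\in\mathcal M_0^{[s]}$, for a constant $s$, with

$$\|\mathbf z_{T^c}\|\le c_T\min_{S\in\mathcal M_0}\|\mathbf z_{S^c}\|$$

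for some finite $c_T$. On the all-ones vector, it must return $\mathbb L$ if $k$ groups cover $\mathbb L$, and it cannot return $\mathbb L$ if no $sk$ groups do. Distinguishing these two cases is NP-hard for every constant $s$ [21]. HVP avoids the obstruction because it recovers the coefficients without ever finding a small set of groups that covers them.

## 6 Conclusion

We have extended the convergence theorem of [3], for a modified iteration, from nested index sets to arbitrary nested families of supports with an approximate selector. The RIP on a whole layer is replaced by the RIP on unions of $O(1/\gamma)$ admissible supports, and any fixed isometry constant below one is allowed. At the constant $0.1$, the rate $4^{-j}$ is kept and the noise constant drops from $15$ to $3$. The tail approximation assumed in approximate model-based CS is therefore unnecessary for models defined by supports. The best numerical constant in the RIP order remains open.

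## Appendix 1

*Proof of Lemma 4.1.* If $\mathbf z=0$, take $\mathbf q=0$. Otherwise let $\nu_i$ be the number of rounds $\tau$ with $i\in S_\tau$, and put

$$q_i=\min\{1,\nu_i/b\}.$$

Then $\mathbf q$ equals $1$ on $T$. For $\tau$ uniform on $\{0,\dots,m-1\}$, we have $\Pr(i\in S_\tau)=\nu_i/(4pb)\ge q_i/(4p)$. So $\mathbf q$ is $4p$-covered.

To prove (9), define

$$d_{i,\tau}=\lambda^{-a_{i,\tau}}\in(0,1],\qquad D_i=\sum_{\tau=0}^{m-1}d_{i,\tau},\qquad P_i=\sum_{\tau=0}^{m-1}d_{i,\tau}\mathbf 1_{S_\tau}(i).$$

We first bound $D_i$ from below for $i\notin T$. The counters are nonnegative integers, and

$$a_{i,\tau+1}\le a_{i,\tau}-\mathbf 1[a_{i,\tau}>0]+p\,\mathbf 1_{S_\tau}(i).$$

Summing over $\tau$ shows that $a_{i,\tau}>0$ in at most $pb+p\nu_i$ rounds. If $i\notin T$, then $\nu_i<b$, so $d_{i,\tau}=1$ in at least $2pb$ of the $4pb$ rounds. Hence

$$D_i\ge2pb\qquad(i\notin T). \tag{17}$$

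Next we bound $P_i$ from above. We have $a_{i,\tau+1}\ge a_{i,\tau}-1+p\,\mathbf 1_{S_\tau}(i)$ and $\lambda^p\ge2$. Therefore $d_{i,\tau+1}\le\lambda d_{i,\tau}(1-\tfrac12\mathbf 1_{S_\tau}(i))$, that is,

$$d_{i,\tau}\mathbf 1_{S_\tau}(i)\le2\big(d_{i,\tau}-d_{i,\tau+1}/\lambda\big).$$

Summing over $\tau$, and using $d_{i,0}\le2^{-b}$ and $1-1/\lambda\le1/p$, gives

$$P_i\le2^{1-b}+\frac2pD_i. \tag{18}$$

Since $D_i\le4pb$, it follows that $P_i\le9b$. Also $P_i\le\nu_i$. Using the first bound when $\nu_i\ge b$ and the second otherwise,

$$P_i\le9b\,q_i. \tag{19}$$

Now fix $\Omega\in\mathcal M_l$, and put $X=\|\mathbf z_{\Omega\setminus T}\|^2$ and $Y=\sum_{i\notin\Omega}q_iz_i^2$. Apply (4) with $S=\Omega$ in every round and sum. Using (18) on $\Omega$ and (19) outside $\Omega$,

$$\gamma\sum_{i\in\Omega}z_i^2D_i\le\sum_iz_i^2P_i\le2^{1-b}\|\mathbf z\|^2+\frac2p\sum_{i\in\Omega}z_i^2D_i+9bY.$$

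Since $\gamma>2/p$, inequality (17) and the choice of $b$ yield

$$2b(\gamma p-2)X\le2z_{\min}^2+9bY.$$

If $X=0$, there is nothing to prove. Otherwise $z_{\min}^2\le X\le bX$, so $(\gamma p-3)X\le\frac92Y$. Finally $\gamma p-3\ge8/\varepsilon^2-3\ge5/\varepsilon^2$, and so $X\le\varepsilon^2Y$. $\square$

If $z_{\min}$ is replaced by a tolerance $\zeta$, the same argument applies whenever $X\ge\zeta^2$. Hence $\sqrt X\le\varepsilon\sqrt Y+\zeta$ in all cases, which adds $\zeta$ to the right-hand side of (13).

## Appendix 2

*Proof of Lemma 4.2.* Draw $t$ independent copies of the random member of $\mathcal M_l$ that covers $\mathbf q$, and let $R'$ be their union with $\Omega$. Indices of $\Omega$ always belong to $R'$. For every $i$, concavity of $x\mapsto1-e^{-tx/(4p)}$ on $[0,1]$ gives

$$\Pr(i\in R')\ge1-e^{-tq_i/(4p)}\ge\beta q_i.$$

Consequently,

$$\beta F^2\le\mathbb E\|\mathbf f_{R'}\|^2. \tag{20}$$

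Construct a random set $R\supseteq\Omega$ in the same way from the cover of $U$. Then $\pi_i=\Pr(i\in R)\ge\beta$ on $\Omega\cup U$. Define $\mathbf h^R$ by $h_i^R=h_i\mathbf 1_R(i)/\pi_i$ on $\Omega\cup U$, and by zero elsewhere. This vector is supported in $R$, and

$$\mathbb E\,\mathbf h^R=\mathbf h,\qquad \mathbb E\|\mathbf h^R\|^2=\sum_{i\in\Omega\cup U}\frac{h_i^2}{\pi_i}\le\frac{\|\mathbf h\|^2}{\beta}.$$

Fix a realization of $R'$. For every realization of $R$, the set $R\cup R'$ belongs to $\mathcal M_l^{[2t+1]}$, so

$$\big\|\big((I-\Phi^*\Phi)\mathbf h^R\big)_{R'}\big\|\le\delta\|\mathbf h^R\|.$$

Average over $R$, and use Jensen's inequality together with $\|\Phi_{R'}\|\le\sqrt{1+\delta}$. This gives

$$\|\mathbf f_{R'}\|\le\frac{\delta}{\sqrt\beta}\|\mathbf h\|+\sqrt{1+\delta}\,\|\mathbf e\|.$$

The bound holds for every realization of $R'$. Inserting it in (20) proves (12). $\square$

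## References

1. D Needell, JA Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **26**, 301–321 (2009)
2. RG Baraniuk, V Cevher, MF Duarte, C Hegde, Model-based compressive sensing. *IEEE Trans. Inf. Theory* **56**, 1982–2001 (2010)
3. S Colonnese, S Rinauro, K Mangone, M Biagi, R Cusani, G Scarano, Hierarchical CoSaMP for compressively sampled sparse signals with nested structure. *EURASIP J. Adv. Signal Process.* **2014**, 80 (2014)
4. Y-B Zhao, Z-Q Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451
5. B Adcock, S Brugiapaglia, M King-Roskamp, The benefits of acting locally: reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees. arXiv:2006.13389
6. C Hegde, P Indyk, L Schmidt, Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory* **61**, 5129–5147 (2015)
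7. A Kyrillidis, V Cevher, Sublinear time, approximate model-based sparse recovery for all. Preprint (2012)
8. J Huang, T Zhang, D Metaxas, Learning with structured sparsity. *J. Mach. Learn. Res.* **12**, 3371–3412 (2011)
9. P Jain, N Rao, I Dhillon, Structured sparse regression via greedy hard-thresholding, in *NIPS* (2016)
10. T Blumensath, ME Davies, Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* **27**, 265–274 (2009)
11. P Jain, A Tewari, P Kar, On iterative hard thresholding methods for high-dimensional M-estimation, in *NIPS* (2014)
12. J Shen, P Li, A tight bound of hard thresholding. arXiv:1605.01656
13. H Brönnimann, MT Goodrich, Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* **14**, 463–479 (1995)
14. C Domingo, O Watanabe, MadaBoost: a modification of AdaBoost, in *COLT* (2000)
15. R Carr, S Vempala, Randomized metarounding. *Random Struct. Algorithms* **20**, 343–352 (2002)
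16. C Liaw, A Mehrabian, Y Plan, R Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in *Geometric Aspects of Functional Analysis* (Springer, 2017)
17. R Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Section 7.2
18. ML Fisher, GL Nemhauser, LA Wolsey, An analysis of approximations for maximizing submodular set functions II. *Math. Program. Stud.* **8**, 73–87 (1978)
19. B Bah, J Kurtz, O Schaudt, Discrete optimization methods for group model selection in compressed sensing. *Math. Program.* **190**, 171–220 (2021)
20. N Rao, B Recht, R Nowak, Universal measurement bounds for structured sparse signal recovery, in *AISTATS* (2012)
21. I Dinur, D Steurer, Analytical approach to parallel repetition, in *STOC* (2014)
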